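# On the Kernel Size of Polytree Learning with Large Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytree Learning asks for a highest-scoring Bayesian network whose underlying undirected graph is a forest. Grüttemeier, Komusiewicz, and Morawietz showed that, for constant parent set size $p$, an instance with $d$ dependent variables can be reduced in polynomial time to $O(d^{p+1})$ local scores. We ask how many *bits* must remain. Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $p\ge2$, $0<\beta\le1$, and $\varepsilon>0$. We show that instances whose scores have at most $d^\beta$ bits cannot be compressed to $O(d^{p+1+\beta-\varepsilon})$ bits, even by a randomized algorithm. For such scores the known kernel therefore has the optimal exponent, and for unrestricted scores the exponent is at least $p+2$. Under the same assumption, Max-Edge-Weight Clique has no compression of size $O(n^{3-\varepsilon})$. Our proof uses one-way communication in place of the usual compositions. We also show that, under this assumption, no OR-composition can establish an exponent above $p+1$.

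## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) on its variables. In score-based structure learning, each variable comes with a list of candidate parent sets and their local scores, and the goal is a DAG of maximum total score. Polytrees, the DAGs whose underlying undirected graph is a forest, are an attractive target because they allow efficient inference. Finding the best one is the problem Polytree Learning. It is NP-hard already for parent sets of size two [Dasgupta, 1999].

The input is essentially a long list of numbers, so preprocessing can save space by deleting entries or by shortening them. Grüttemeier et al. [2021] do both. Let $d$ be the number of *dependent* variables, those with at least one positive score, and let the maximum parent set size $p$ be constant. They first use representative sets to cut the list down to $r=O(d^{p+1})$ entries. They then shorten the scores by the method of Frank and Tardos [1987], in the form given by Etscheid et al. [2017]. This leaves $O(r^4)=O(d^{4p+4})$ bits. We study how far this kernel can be improved, and in particular whether the length of the scores must contribute to its size.

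**Related Work.** Ganian and Korchemna [2021] gave a kernel for Polytree Learning parameterized by the feedback edge number of the superstructure. Harviainen et al. [2026] solved the problem on $n$ variables in $(2+\varepsilon)^n\cdot|I|^{O(1)}$ time for constant $p$, and showed that the base is essentially optimal under the Set Cover Conjecture. We know of no published lower bound on the degree of the kernel for $d$.

Bounds on the degree of a kernel are usually proved by OR-compositions [Fortnow and Santhanam, 2011; Dell and van Melkebeek, 2014; Bodlaender et al., 2014]. These give tight results for set packing [Dell and Marx, 2012] and for Max CSP with polynomially bounded weights [Jansen and Włodarczyk, 2020]. Fomin and Golovach [2026] weakened the required assumption to $\mathrm{NP}\ne\mathrm{coNP}$ for deterministic kernels. Roy [2026] used a criterion based on reading a table entry to gain a logarithmic factor for Feedback Vertex Set.

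The closest work is by Jansen et al. [2021]. They showed that finding a clique whose edge weights sum to *exactly* a given target has no kernel of size $O(n^{3-\varepsilon})$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Their bound does not cover maximization. For Max-Edge-Weight Clique, the best previous bound that we know is the exponent $2$ inherited from unweighted Clique.

**Our Results.** Throughout this overview, assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $p\ge2$, $0<\beta\le1$, and $\varepsilon>0$. We show that Polytree Learning with scores of at most $d^\beta$ bits has no compression of size $O(d^{p+1+\beta-\varepsilon})$ (Theorem 4.1). The compression may be randomized and may map into any language. Writing down the scores that survive the reduction of Grüttemeier et al. takes $O(d^{p+1+\beta})$ bits, so the exponent is exact in this whole range. For unrestricted scores we obtain the lower bound $p+2$ on the exponent, but no matching upper bound. The same method gives the lower bound $3$ for Max-Edge-Weight Clique (Theorem 4.4), as was previously known for the exact-weight problem.

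We then show that no OR-composition can establish an exponent above $p+1$, however long its scores are (Theorem 5.1). Our lower bound thus lies outside the reach of the standard method.

The difficulty is that a comparison with a threshold reveals a low-order bit of a score only to someone who already knows the higher bits. We supply these higher bits as part of the instance, but hide them in a pattern of satisfiable and unsatisfiable formulas. A compression that cannot see the pattern must preserve enough information to answer most comparisons. A compression that can see it yields proofs of unsatisfiability.

The information-theoretic step is the standard argument for augmented indexing [Miltersen et al., 1998; Bar-Yossef et al., 2004]. The use of the minimax theorem and statistical zero knowledge in compression lower bounds is due to Drucker [2015]. Harnik and Naor [2010] earlier connected compression with private information retrieval. Our contribution to the method is to hide a query that is polynomially long and correlated with the data.

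## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. Logarithms have base two, and $H$ denotes Shannon entropy. For a CNF formula $\Psi$, let $|\Psi|$ be its number of literal occurrences. All formulas have at least one clause and no empty clause. We fix an encoding of 3-CNF formulas that allows padding and uses at least one bit per literal occurrence. By $\mathcal S_s$ and $\mathcal U_s$ we denote the satisfiable and the unsatisfiable 3-CNF formulas encoded by $s$ bits. Both sets are nonempty for large $s$.

**Problem Definition.** For an arc set $A$, let $P_v^A$ be the set of parents of $v$. A DAG is a *polytree* if its underlying undirected graph, the *skeleton*, is a forest.

> **Polytree Learning**
> **Input:** A set $N$ of $n$ vertices, local scores $f_v:2^{N\setminus\{v\}}\to\mathbb N_0$ with $f_v(\emptyset)=0$ for all $v\in N$, and $t\in\mathbb N_0$.
> **Question:** Is there a polytree $(N,A)$ with $\sum_{v\in N}f_v(P_v^A)\ge t$?

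**Input Representation.** Only positive scores are listed, and they are written in binary. We call $P$ a *potential parent set* of $v$ if $f_v(P)>0$. A vertex is *dependent* if it has a potential parent set, and $d$ is the number of dependent vertices. The *parent set size* of an instance is the largest size of a potential parent set. Its *score length* is the number of bits of the largest score. The *superstructure* has an arc $(u,v)$ whenever $u$ lies in a potential parent set of $v$.

**Parameterized Complexity.** A *compression of size $g(\kappa)$* consists of a randomized polynomial-time algorithm $M$ and an arbitrary language $R$. On an instance with parameter $\kappa$, the algorithm always outputs at most $g(\kappa)$ bits. With probability at least $2/3$, membership of the output in $R$ gives the correct answer. For a promise problem, both conditions are required only on instances that satisfy the promise. Every kernel is a compression.

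## 3 Table Lookup with a Hidden Query

We first prove a lower bound for an auxiliary promise problem. Let $q\ge1$ be a constant.

> **$q$-Table Lookup**
> **Input:** Integers $1\le b\le k$, a table $W:[k]^q\to\{0,\dots,2^b-1\}$, and a CNF formula $\Psi$ in which distinguished variables $x_{a,i}$ ($a\in[q]$, $i\in[k]$) and $y_j$ ($j\in[b]$) occur.
> **Promise:** $\Psi$ is satisfiable, and there is a *query* $(e,\tau)\in[k]^q\times\{0,\dots,2^b-1\}$ such that every satisfying assignment has $\sum_j2^{b-j}y_j=\tau$ and sets $x_{a,i}=1$ exactly for $i=e_a$.
> **Question:** Is $W(e)\ge\tau$?

**Theorem 3.1.** *Let $q\ge1$, $0<\beta\le1$, $\varepsilon>0$, and $k_0$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, $q$-Table Lookup has no compression of size $O(|\Psi|^{q+\beta-\varepsilon})$, even if $k\ge k_0$ and $b=\lceil k^\beta/2\rceil$.*

We need two tools. The first allows us to certify that a conditional entropy is large. For a Boolean circuit $C$, let $H(C)$ be the entropy of its output on a uniformly random input.

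**Theorem 3.2** ([Goldreich and Vadhan, 1999; Aiello and Håstad, 1991]). *The following promise problem is in $\mathrm{AM}$, and hence in $\mathrm{NP/poly}$. Given circuits $C_1$ and $C_2$, accept if $H(C_1)\ge H(C_2)+1$, and reject if $H(C_2)\ge H(C_1)+1$.*

**Lemma 3.3.** *There is a nondeterministic polynomial-time algorithm with polynomial advice that has the following property. Its input is a circuit sampling a pair $(B,Z)$, where $B$ is a bit, and unary integers $G$ and $g\in[G]$. For every circuit and every $G$, the fraction of values $g$ on which it accepts differs from $H(B\mid Z)$ by at most $1/G$.*

*Proof.* Let $C_1$ sample $2G$ independent copies of $(B,Z)$. Let $C_2$ sample $2G$ independent copies of $Z$ and $2g-1$ further uniform bits. With $\sigma:=H(B\mid Z)$ we have
$$H(C_1)-H(C_2)=2G\sigma-2g+1.$$
The algorithm of Theorem 3.2 thus accepts if $g\le G\sigma$ and rejects if $g\ge G\sigma+1$. The number of accepted values lies between $\lfloor G\sigma\rfloor$ and $\lceil G\sigma\rceil$. ∎

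The second tool is a standard application of the minimax theorem.

**Lemma 3.4.** *Let $\pi$ be a polynomial with positive integer values. Suppose that for all large $s$ and all distributions $\mu_U$ on $\mathcal U_s$ and $\mu_S$ on $\mathcal S_s$, some nondeterministic circuit $C$ of size at most $\pi(s)$ satisfies*
$$\Pr_{\varphi\sim\mu_U}[C\text{ accepts }\varphi]-\Pr_{\varphi\sim\mu_S}[C\text{ accepts }\varphi]\ge 1/\pi(s).$$
*Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* Fix a large $s$ and write $\pi=\pi(s)$. Consider the finite zero-sum game in which one player picks a circuit $C$ of size at most $\pi$, the other picks $(\varphi,\varphi')\in\mathcal U_s\times\mathcal S_s$, and the payoff is $C(\varphi)-C(\varphi')$. Against a mixed strategy of the second player, the payoff depends only on its two marginals. The value of the game is therefore at least $1/\pi$.

By the minimax theorem, there are a distribution on circuits and a number $\theta$ such that every formula in $\mathcal U_s$ is accepted with probability at least $\theta+1/(2\pi)$, and every formula in $\mathcal S_s$ with probability at most $\theta-1/(2\pi)$. Sample $L:=2\pi^2(s+2)$ circuits independently. By Hoeffding's inequality, the fraction accepting a fixed formula deviates from its mean by $1/(2\pi)$ or more with probability at most $2\exp(-s-2)<2^{-s}$.

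Hence there is a sample for which a formula of length $s$ is unsatisfiable if and only if more than $\theta L$ of the circuits accept it. With the sample and $\lfloor\theta L\rfloor$ as advice, this condition is verified by guessing accepting computations. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

*Proof of Theorem 3.1.* We may assume $\varepsilon<1$. Suppose that $(M,R)$ is such a compression. We verify the hypothesis of Lemma 3.4. Fix an integer $c>(q+1)/\varepsilon$. For large $s$, set
$$k:=s^c,\qquad b:=\lceil k^\beta/2\rceil,\qquad m:=qk+b.$$
Call the distinguished variables $z_1,\dots,z_m$. Each query prescribes values $\zeta\in\{0,1\}^m$ for them.

*Hiding a query.* A *key* is a family $\Phi=(\varphi_{i,0},\varphi_{i,1})_{i\in[m]}$ of formulas from $\mathcal S_s\cup\mathcal U_s$. Give these formulas pairwise disjoint sets of fresh variables. Add the literal $z_i$ to every clause of $\varphi_{i,0}$, and add $\neg z_i$ to every clause of $\varphi_{i,1}$. Let $\Psi_\Phi$ be the conjunction of all resulting clauses. Then $|\Psi_\Phi|\le4ms$. Values $\zeta$ for $z_1,\dots,z_m$ extend to a satisfying assignment of $\Psi_\Phi$ if and only if every $\varphi_{i,\zeta_i}$ is satisfiable.

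We say that $\Phi$ *encodes* a query with values $\zeta$ if, for every $i$, the formula $\varphi_{i,\zeta_i}$ is satisfiable and $\varphi_{i,1-\zeta_i}$ is not. In this case, $(W,\Psi_\Phi)$ satisfies the promise with this query for every table $W$. The output of $M$ then has at most $\ell$ bits, where
$$\ell=O\big((ms)^{q+\beta-\varepsilon}\big)=O\big(k^{q+\beta-\varepsilon}s^{q+1}\big)=o(k^{q+\beta}).$$
For large $s$ we therefore have $\ell+1\le k^qb/25$.

We will also run $M$ on keys that encode no query. For these we stop $M$ at its polynomial time bound and truncate its output to $\ell$ bits.

*Measuring what the output forgets.* A *probe* is a triple $Q=(e,j,u)$ with $e\in[k]^q$, $j\in[b]$, and $u\in\{0,1\}^{j-1}$. A random probe is obtained by choosing $e$, $j$, and then $u$ uniformly. The query of $Q$ is $(e,\tau)$, where $\tau$ has the binary representation $u\,1\,0^{b-j}$. We read table entries as $b$-bit strings with the most significant bit first.

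For a key $\Phi$ and a probe $Q$, choose $W$ uniformly among the tables in which $W(e)$ starts with $u$. Let $B$ be the $j$th bit of $W(e)$, let $\rho$ be the random bits of $M$, and let $Z:=(M(W,\Psi_\Phi;\rho),\rho)$. Define
$$\sigma(\Phi,Q):=H(B\mid Z).$$

**Claim 1.** *If $\Phi$ encodes the query of $Q$, then $\sigma(\Phi,Q)\le0.92$.*

*Proof.* Since $W(e)$ starts with $u$, we have $W(e)\ge\tau$ if and only if $B=1$. Testing whether the output of $M$ lies in $R$ therefore predicts $B$ with error at most $1/3$. By Fano's inequality, $H(B\mid Z)$ is at most the binary entropy of $1/3$, which is below $0.92$. ◇

**Claim 2.** *For every key $\Phi$, a random probe $Q$ satisfies $\mathbb E\,\sigma(\Phi,Q)\ge0.96$.*

*Proof.* Let $W$ now be uniform among all tables, and define $Z$ as before. For fixed $e$ and $j$, the average of $\sigma(\Phi,(e,j,u))$ over $u$ is the entropy of the $j$th bit of $W(e)$ given $Z$ and the first $j-1$ bits of $W(e)$. By the chain rule, these averages sum over $j$ to $H(W(e)\mid Z)$. The table is independent of $\rho$, and $M$ has fewer than $2^{\ell+1}$ possible outputs. Hence
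$$k^qb\cdot\mathbb E\,\sigma(\Phi,Q)=\sum_{e}H(W(e)\mid Z)\ge H(W\mid Z)\ge k^qb-(\ell+1).$$
The claim follows from $\ell+1\le k^qb/25$. ◇

*Distinguishing formulas.* Let $\mu_U$ and $\mu_S$ be any distributions on $\mathcal U_s$ and $\mathcal S_s$. For $h\in\{0,\dots,m\}$, consider the following experiment. Choose a random probe $Q$, and let $\zeta$ be the values of its query. Draw $\varphi_{i,\zeta_i}$ from $\mu_S$ for all $i\le h$, and draw all other entries of $\Phi$ from $\mu_U$, all independently. Let $\sigma_h$ be the expectation of $\sigma(\Phi,Q)$.

For $h=0$, the key is independent of the probe, so $\sigma_0\ge0.96$ by Claim 2. For $h=m$, the key encodes the query of the probe, so $\sigma_m\le0.92$ by Claim 1. Thus some $h\in[m]$ satisfies $\sigma_{h-1}-\sigma_h\ge1/(25m)$.

These two experiments differ only in the distribution of the entry $\varphi_{h,\zeta_h}$. Write $\Phi[\varphi]$ for the key with $\varphi$ in this position. By averaging, we can fix $Q$ and all other entries such that
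$$\mathbb E_{\varphi\sim\mu_U}\,\sigma(\Phi[\varphi],Q)-\mathbb E_{\varphi\sim\mu_S}\,\sigma(\Phi[\varphi],Q)\ge\frac1{25m}.$$

Given $\varphi$ and the fixed data, we can construct in time $s^{O(1)}$ a circuit that samples the pair $(B,Z)$ defining $\sigma(\Phi[\varphi],Q)$. Apply the algorithm of Lemma 3.3 to this circuit, with $G:=100m$ and a uniformly random $g$. Its acceptance probabilities under $\mu_U$ and $\mu_S$ differ by at least
$$\frac1{25m}-\frac2{100m}=\frac1{50m}$$
in favor of $\mu_U$. Fix a value of $g$ that attains this difference, and hard-wire it together with the fixed data and the advice. We obtain a nondeterministic circuit whose size is bounded by a polynomial in $s$ that does not depend on $\mu_U$ or $\mu_S$. Lemma 3.4 now gives $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

## 4 Dependent Vertices and Large Scores

We now transfer the lower bound to Polytree Learning. A vertex and its $p$ parents will together address an entry of a table of dimension $p+1$.

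### 4.1 The Kernel Lower Bound

**Theorem 4.1.** *Let $p\ge2$, $0<\beta\le1$, and $\varepsilon>0$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, Polytree Learning has no compression of size $O(n^{p+1+\beta-\varepsilon})$, and hence none of size $O(d^{p+1+\beta-\varepsilon})$. This holds even for instances with parent set size at most $p$, score length at most $d^\beta$, and an acyclic superstructure.*

*Proof.* We may assume $\varepsilon<1$. Let $q:=p+1$, and let $(W,\Psi)$ be an instance of $q$-Table Lookup with query $(e,\tau)$, with $b=\lceil k^\beta/2\rceil$, and with $k$ sufficiently large. We first build a packing problem, using the variable gadget from the textbook reduction to 3-Dimensional Matching.

*The packing problem.* There is a set $E$ of *elements* and a set $V$ of *choosers*. Each chooser has several *options*, which are sets of at most $p$ elements. Each option has a *bonus*, which is zero unless stated otherwise.

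1. For each variable $x$, number its occurrences in $\Psi$ by $1,\dots,r_x-1$. For each $i\in\{0,\dots,r_x-1\}$, add elements $g(x,i)$, $\mathrm{pos}(x,i)$, and $\mathrm{neg}(x,i)$, and a chooser $u_{x,i}$. Its *true option* is $\{g(x,i),\mathrm{neg}(x,i)\}$. Its *false option* is $\{g(x,i+1),\mathrm{pos}(x,i)\}$, where $i+1$ is taken modulo $r_x$. For $j\in[b]$, the false option of $u_{y_j,0}$ has bonus $2^{b-j}$.
2. For each clause, add a chooser with one option per literal. If the literal is the $i$th occurrence of $x$, the option is $\{\mathrm{pos}(x,i)\}$ for a positive literal and $\{\mathrm{neg}(x,i)\}$ for a negative one.
3. For each $i\in[k]$, add a chooser $v_i$ with the *idle option* $\{\mathrm{neg}(x_{q,i},0)\}$. For each $(i_1,\dots,i_p)\in[k]^p$, it also has the *table option* $\{\mathrm{pos}(x_{1,i_1},0),\dots,\mathrm{pos}(x_{p,i_p},0)\}$ with bonus $W(i_1,\dots,i_p,i)$.

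A *packing* selects one option for every chooser such that the selected options are pairwise disjoint.

**Claim 3.** *A packing exists, and every packing has total bonus $W(e)-\tau+2^b-1$.*

*Proof.* Consider any packing. If $u_{x,i}$ selects its false option, then it uses $g(x,i+1)$, so $u_{x,i+1}$ selects its false option as well. All choosers of a variable therefore agree, and they define a truth assignment. They leave $\mathrm{pos}(x,i)$ unused exactly if $x$ is true, and $\mathrm{neg}(x,i)$ exactly if $x$ is false. The clause choosers thus force the assignment to satisfy $\Psi$. By the promise, it agrees with the query.

Since $x_{q,e_q}$ is true, $v_{e_q}$ cannot be idle. The only table option that avoids the elements used by the variable choosers is the one for $(e_1,\dots,e_p)$. Hence $v_{e_q}$ selects it and receives the bonus $W(e)$, and all other $v_i$ are idle. The false variables $y_j$ contribute $2^b-1-\tau$.

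Finally, a satisfying assignment yields a packing. The variable choosers follow the assignment, each clause chooser selects a true literal, and the $v_i$ select as just described. ◇

*The polytree instance.* As in the reductions of Grüttemeier et al. [2021], a central vertex $v^*$ turns intersections into cycles. We attach it through extra vertices, so that all $p$ parents of a chooser remain available for addressing the table. Let
$$N:=E\cup V\cup\{c_v\mid v\in V\}\cup\{v^*\},\qquad K:=(k+1)2^b.$$
For each chooser $v$ and each of its options $P$, let $f_v(P)$ be $K$ plus the bonus of $P$. Set $f_{c_v}(\{v,v^*\}):=K$, and set all other scores to zero. Then $d=2|V|\ge k$. Finally, set $t:=dK+2^b-1$. We show that this is a yes-instance if and only if $W(e)\ge\tau$.

$(\Rightarrow)$ Consider a polytree of score at least $t$. Any selection of options, disjoint or not, has total bonus at most $(k+1)(2^b-1)<K$. If some dependent vertex had score zero, the total score would thus be less than $dK$. Hence every $c_v$ has the parents $v$ and $v^*$, and the parent set of every chooser is one of its options.

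If two choosers $v$ and $v'$ shared a parent $w$, the skeleton would contain the cycle $(v^*,c_v,v,w,v',c_{v'})$. The options therefore form a packing. By Claim 3, the score equals $t+W(e)-\tau$, so $W(e)\ge\tau$.

$(\Leftarrow)$ Take a packing. Use its options as the parent sets of the choosers, and give each $c_v$ the parents $v$ and $v^*$. The skeleton consists of the paths $(v^*,c_v,v)$ and the elements, each of which has at most one neighbor. It is a forest, and the score is $t+W(e)-\tau\ge t$.

*Size.* The construction takes polynomial time. Since $\sum_xr_x\le2|\Psi|$ and $k\le|\Psi|$, we have $n=O(|\Psi|)$. All potential parent sets have size at most $p$. Every arc of the superstructure leads from $E$ to $V$, or from $V\cup\{v^*\}$ to some $c_v$, so the superstructure is acyclic. All scores are below $(k+2)2^b$. For large $k$, the score length is therefore at most
$$b+\lceil\log(k+2)\rceil\le k^\beta\le d^\beta.$$
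A compression of size $O(n^{p+1+\beta-\varepsilon})$ would now give one of size $O(|\Psi|^{q+\beta-\varepsilon})$ for $q$-Table Lookup, and Theorem 3.1 applies. The statement for $d$ follows from $d\le n$. ∎

The matching upper bound is the first step of the known kernel. In its proof, we keep exactly the parent sets that belong to the computed representative families.

**Theorem 4.2** ([Grüttemeier et al., 2021]). *For constant $p$, an instance with parent set size at most $p$ can be transformed in deterministic polynomial time into an equivalent instance with $O(d^{p+1})$ vertices and $O(d^{p+1})$ potential parent sets, each of size at most $p$. The threshold is unchanged, and every positive score is a score of the input.*

**Corollary 4.3.** *Let $p\ge2$ and $0<\beta\le1$. Polytree Learning with parent set size at most $p$ and score length at most $d^\beta$ has a compression of size $O(d^{p+1+\beta})$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, this exponent is optimal.*

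*Proof.* Apply Theorem 4.2. Each remaining parent set and its score take $O(\log d+d^\beta)=O(d^\beta)$ bits. So does the threshold, since the answer is no if $t>d\cdot2^{d^\beta}$. Optimality is Theorem 4.1. ∎

In particular, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no replacement for the Frank–Tardos step can shorten all $O(d^{p+1})$ scores to $O(d^{1-\varepsilon})$ bits each.

### 4.2 Maximum-Weight Cliques

In Max-Edge-Weight Clique, we are given an $n$-vertex graph with edge weights in $\mathbb N_0$ and an integer $t$. The question is whether the edges of some clique have total weight at least $t$.

**Theorem 4.4.** *Let $0<\beta\le1$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, Max-Edge-Weight Clique has no compression of size $O(n^{2+\beta-\varepsilon})$, even if all weights have at most $n^\beta$ bits.*

*Proof.* We reduce from 2-Table Lookup with $b=\lceil k^\beta/2\rceil$ and large $k$. Add to $\Psi$ the clause $(z\vee\neg z)$ for each distinguished variable $z$, and a unit clause $(z^*)$ with a fresh variable. Let $L$ be the resulting number of clauses. Create a vertex for each literal occurrence, and join two vertices if they lie in different clauses and are not complementary. Write $\langle\lambda\rangle$ for the vertex of the literal $\lambda$ in an added clause.

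Give the edge between $\langle x_{1,i}\rangle$ and $\langle x_{2,i'}\rangle$ the bonus $W(i,i')$. Give the edge between $\langle\neg y_j\rangle$ and $\langle z^*\rangle$ the bonus $2^{b-j}$. All other bonuses are zero. The number $K:=(k^2+1)2^b$ exceeds the sum of all bonuses. Let every edge weigh $K$ plus its bonus, and set $t:=K\binom L2+2^b-1$.

A clique with fewer than $L$ vertices weighs less than $K\binom L2$. A clique with $L$ vertices selects consistent literals, one from each clause, and such a clique exists because $\Psi$ is satisfiable. By the promise, its literals in the added clauses agree with the query, so its weight is $t+W(e)-\tau$. The two instances are therefore equivalent.

We have $k\le n=O(|\Psi|)$, and for large $k$ the weights have at most $b+\lceil\log(k^2+2)\rceil\le n^\beta$ bits. The statement follows from Theorem 3.1. ∎

## 5 The Limits of Compositions

We now show that Theorem 4.1 cannot be obtained by the usual method. Let $L$ be an NP-hard language. Fix a polynomial-time decidable equivalence relation that has $s^{O(1)}$ classes on the strings of length at most $s$. An *OR-composition of exponent $c$* is a deterministic polynomial-time algorithm that maps any $T$ equivalent strings of length at most $s$ to a single instance with parameter at most $T^{1/c}s^{O(1)}$. This instance must be a yes-instance if and only if one of the strings is in $L$. Such a composition is the standard way to exclude kernels of degree $c-\varepsilon$ [Bodlaender et al., 2014].

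**Theorem 5.1.** *Let $p$ be constant and $c>p+1$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no OR-composition of exponent $c$ into Polytree Learning with parent set size at most $p$, parameterized by $d$. This holds with no restriction on the score length.*

The reason is that few certificates suffice to refute all no-instances, whatever their scores. We derive this from a lemma on polytopes that extends Bárány's volume bound on the number of facets of a 0/1-polytope (see [Ziegler, 2000]). We identify an inequality $w\cdot x\le\theta$ with the vector $(w,\theta)$, and call it *valid* for $X$ if it holds for all $x\in X$.

**Lemma 5.2.** *Let $r\ge1$, and let $X\subseteq\{0,1\}^r$ have a full-dimensional convex hull. There is a family of at most $r!\,(r+1)!$ lists with the following properties. Each list consists of $r+1$ valid inequalities with integer coefficients of absolute value at most $r!$. Every valid inequality is a nonnegative combination of the inequalities in one of the lists.*

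*Proof.* Let $\Pi:=\operatorname{conv}(X)$. For every face $F\ne\Pi$, including the empty face, fix an inequality $g_F$ that defines a facet containing $F$. By Cramer's rule, its coefficients can be chosen as $r\times r$ minors of a 0/1-matrix, up to sign. They are then integers of absolute value at most $r!$.

A *flag* is a chain of faces $\emptyset=F_{-1}\subset F_0\subset\dots\subset F_{r-1}$ with $\dim F_i=i$. For each flag we take the list $(g_{F_{-1}},\dots,g_{F_{r-1}})$.

Let $g\ne0$ be valid, and let $F$ be the face on which it is tight. Full dimension gives $F\ne\Pi$. Let $\lambda\ge0$ be the minimum, over all $x\in X$ at which $g_F$ is not tight, of the slack of $g$ divided by the slack of $g_F$. Then $g-\lambda g_F$ is valid. It is tight on $F$ and at a minimizing point, which lies outside $F$. Repeating this step, we pass through a strictly increasing chain of faces until the inequality becomes $0$. This chain extends to a flag, and $g$ is a nonnegative combination of the corresponding list.

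It remains to count the flags. Triangulate $\Pi$ using only points of $X$. Every $r$-simplex has volume at least $1/r!$, so there are at most $r!$ of them. The simplices contained in a face triangulate that face. Given a flag, put $F_r:=\Pi$. We can then successively choose simplices $F_0=\Delta_0\subset\Delta_1\subset\dots\subset\Delta_r$ of the triangulation, where $\Delta_i\subseteq F_i$ has dimension $i$. These simplices determine the flag, because $F_i=\Pi\cap\operatorname{aff}(\Delta_i)$. Each $r$-simplex contains $(r+1)!$ such chains, which proves the bound. ∎

**Lemma 5.3.** *Let $p$ be constant. There are a polynomial-time verifier and, for every $D\ge2$, a set $\Gamma_D$ of $2^{O(D^{p+1}\log D)}$ strings of length $D^{O(1)}$ with the following property. An instance $I$ with parent set size at most $p$ and $d\le D$ is a no-instance if and only if the verifier accepts $(I,\gamma)$ for some $\gamma\in\Gamma_D$.*

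*Proof.* The verifier applies Theorem 4.2 and numbers the remaining vertices consecutively. The *shape* $\Sigma$ of the reduced instance consists of its number of vertices and the list of all pairs $(v,P)$ with $f_v(P)>0$. This list has length $r=O(D^{p+1})$, so there are $2^{O(D^{p+1}\log D)}$ possible shapes. If $r=0$, the verifier decides the instance directly.

Otherwise, let $w\in\mathbb N^r$ be the vector of scores. Let $X_\Sigma\subseteq\{0,1\}^r$ contain the incidence vectors of all selections of at most one parent set per vertex that form a polytree. This set depends only on $\Sigma$. It contains $0$ and all unit vectors, so Lemma 5.2 applies. Moreover, $I$ is a no-instance if and only if $(w,t-1)$ is valid for $X_\Sigma$.

Let $\Gamma_D$ consist of all pairs of a shape $\Sigma$ and one of the lists that Lemma 5.2 provides for $X_\Sigma$. The verifier checks that the shape is correct. It then checks by linear programming that $(w,t-1)$ is a nonnegative combination of the list. By Lemma 5.2, some member of $\Gamma_D$ passes both checks exactly if $(w,t-1)$ is valid. The bounds on number and length follow from the same lemma. ∎

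*Proof of Theorem 5.1.* We use the covering argument of Fortnow and Santhanam [2011]. Suppose that the composition exists, and let $D=T^{1/c}s^{O(1)}$ bound its parameter. Since $c>p+1$, we can choose $T$ polynomial in $s$ such that $|\Gamma_D|\le2^T$ for large $s$.

Let $U$ be a nonempty set of equivalent strings of length at most $s$ that are not in $L$. Every tuple in $U^T$ composes to a no-instance. Some $\gamma\in\Gamma_D$ is therefore accepted for at least $(|U|/2)^T$ of these tuples, and at least $|U|/2$ strings occur in them. Remove these strings and repeat. Starting from all non-members of $L$ in one class, we exhaust the class with $O(s)$ certificates. Take the certificates of all classes as advice.

To prove $x\notin L$ for a string of length $s$, guess a tuple of $T$ equivalent strings of length at most $s$ that contains $x$. Compose it, and accept if the verifier accepts the result with a certificate from the advice. Every $x\notin L$ has such a tuple. If $x\in L$, every such tuple composes to a yes-instance, for which no member of $\Gamma_D$ is accepted. Thus $L\in\mathrm{coNP/poly}$. ∎

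The same proof excludes OR-compositions of exponent $c>2$ into Max-Edge-Weight Clique parameterized by $n$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. There the shape is the graph, and $X_\Sigma$ consists of the incidence vectors of the edge sets of its cliques. Under this assumption, the composition of Jansen et al. [2021] for exact weights therefore has no analogue for maximization.

## 6 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we have determined the optimal compression exponent of Polytree Learning for every constant $p\ge2$ and every score length $d^\beta$ with $0<\beta\le1$. Within this range, listing the surviving scores in binary is essentially the best possible encoding.

Several questions remain. For unrestricted scores we only place the exponent between $p+2$ and $4p+4$. Can a polynomial-time algorithm reach $p+2$? Our proof uses advice in an essential way, so it would be interesting to know whether $\mathrm{NP}\ne\mathrm{coNP}$ suffices for deterministic kernels. Finally, our instances have arbitrary scores. Likelihood scores computed from a data set are more structured and might admit smaller kernels.
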